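\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IB}{\mathbb{B}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}
\allowdisplaybreaks

\title{Universal Safety Filters for Linear Plants\\ with Unknown Disturbance Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robust safety filter is told how large the disturbance can be. How much is lost when it is not told? Can one filter withstand a fixed fraction of every disturbance bound that an informed controller withstands? Can it degrade, at every disturbance level, almost as little as the controller designed for that level? We address these questions for discrete-time linear plants which have a measured state, start from rest, and are subject to arbitrary compact convex state-input constraints. With an unknown bound on each of $m$ disturbance channels, one filter is safe against the fraction $1/\sqrt m$ of every tolerable vector of bounds, whatever the order of the plant. On some plants no controller attains more than $(\sqrt2+o(1))/\sqrt m$. The order is the same for unknown ellipsoidal bounds. For arbitrary symmetric convex bounds we attain $1/(3m^{2/3})$, which leaves a gap. For a finite list of tolerable bounds, fractions $\varepsilon_i$ can always be guaranteed if and only if $\IE\max_i\varepsilon_i\xi_i\le1$, where the $\xi_i$ are independent standard exponential variables. Finally, let $\rho^*(r)$ be the least violation of a concave barrier under a known bound $r$. For nondecreasing $\varphi$, the safety gain $\rho^*\circ\varphi$ is assignable on every such plant if and only if $\int_0^\infty{\rm d}r/\varphi(r)\le1$. The results rest on an equivalence between safety under an unknown bound and online covering.
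\end{abstract}

\section{Introduction}

\subsection{Known and unknown bounds}

A safety filter alters a nominal input so as to keep the state in a safe set, most often through a control barrier function (CBF) and a quadratic program (QP) \cite{Ames}. Disturbances have been handled in two ways.

In the first, a bound on the disturbance is known. The best possible design is then given by the maximal robust controlled invariant set \cite{Bertsekas,Blanchini}, and robust CBFs \cite{Jankovic} supply filters of QP form. The bound may even be a design variable \cite{Zhang}. The guarantee applies only while the disturbance obeys the bound that was chosen.

In the second, no bound is known, and the violation of safety is limited by a gain function of the size of the disturbance. This is input-to-state safety \cite{Kolathaya}. Krstic \cite{Krstic}, who calls it disturbance-to-state safety (DSSf), asks how safety should degrade under unknown bounds and whether it can do so optimally. He assigns the gain by inverse optimal filters, for nonlinear systems with unconstrained inputs and a given DSSf-CBF. Other work tunes the gain \cite{Alan}, reconciles the tuning with input constraints \cite{Li}, certifies a cumulative disturbance budget \cite{So}, or learns the bound from samples at the risk of occasional failure \cite{Bujarbaruah}.

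These results do not say how the second approach compares with the first. When actuators and safety margins are limited, effort spent on one kind of disturbance is unavailable for another, and the designs for different bounds conflict. We ask how close a {\em single} filter can come to {\em all} of these designs at once. The benchmark is the best causal controller that knows the bound. It differs from the benchmark of competitive control \cite{Sabag}, which knows the future disturbance and is judged by a quadratic cost. We are not aware of earlier sharp results for our comparison.

\begin{table*}[t]
\caption{The factor lost by not knowing the disturbance bound, in the worst case over plants satisfying Assumption \ref{ass}}
\label{tab}
\centering
\begin{tabular}{|l||c|c|c|}
\hline
what is unknown & achieved by a filter & unavoidable for any controller & where\\
\hline\hline
a bound on each of $m$ channels & $\sqrt m$ & $\sqrt{m/2}-1/4$ & Thm \ref{thm-box}, \ref{thm-lower}\\ \hline
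an ellipsoidal bound in $\IR^m$ & $6\sqrt m$ & $\sqrt{m/2}-1/4$ & Thm \ref{thm-shape}, \ref{thm-lower}\\ \hline
a symmetric convex bound in $\IR^m$ & $3m^{2/3}$ & $\sqrt{m/2}-1/4$ & Thm \ref{thm-shape}, \ref{thm-lower}\\ \hline
which of $N$ listed bounds holds & $1+\frac12+\dots+\frac1N$ & the same & Cor \ref{cor-list}\\ \hline
a level in $[r_0,\theta r_0]$, with graceful degradation & $1+\ln\theta$ & the same & Cor \ref{cor-gain}\\ \hline
\end{tabular}
\end{table*}

\subsection{Superposition and online covering}

In a linear plant, designs can be superposed. This is the basis of interpolation between invariant sets \cite{Bacic}, and of the blending of linear controllers across zones of disturbance magnitude \cite{YuHo}, which is the closest antecedent of our layered filter in Section \ref{sec-gain}. We give each robust design a weight, require the weights to sum to at most one, and raise them as disturbances arrive. A weight is never lowered, since its share of the safety margin may already have been spent.

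Choosing the weights is a geometric form of online set cover \cite{Alon}. We show that, in the worst case over plants, no controller of any kind does better than the best such choice.

The rates in Table \ref{tab} have counterparts in other fields, from which we borrow ideas. Balancing a fixed purchase against purchases on demand gives square-root rates in universal set cover \cite{Jia} and in two-stage robust optimization \cite{BG}. The harmonic number appears in metrical task systems \cite{BLS}, exponential perturbations in online learning \cite{KV}, and $1+\ln\theta$ in online knapsack problems \cite{Zhou}. Section \ref{sec-shape} uses the maximal determinant argument of Lewis \cite{Lewis} and a determinant count familiar from linear bandits \cite{APS}.

\subsection{Safety framework}

An operator supplies an arbitrary nominal input $u_0(t)$. The filter knows the plant and the constraints and measures the state. It is not told which bound the disturbance obeys, and no statistical model is assumed. The constraints must hold at every instant, with no period set aside for learning.

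Our plants are linear and evolve in discrete time, so the class is narrower than in \cite{Krstic}. On the other hand, inputs may saturate, disturbances may be unmatched, and no relative degree, stability, or CBF hypothesis is made. Without convexity the loss can be infinite (Remark \ref{rem-nonconvex}).

\subsection{Preview: an example with a scalar disturbance}

Let $\delta$ be the last disturbance, $p$ a level of protection, and $q$ the fuel spent:
\begin{equation}
\delta^+=d,\quad p^+=p+u_1+2u_2,\quad q^+=q+u_1+u_2 .
\end{equation}
The constraints are $u_1,u_2\ge0$, $q^+\le1$, and $|\delta|\le p^+$. The second actuator is the more efficient one, but its use counts as a safety violation.

If $|d|\le1$ is known, the first actuator suffices and there is no violation. If $|d|\le2$ is known, the second actuator keeps the plant within its constraints. Suppose that one filter is to avoid violation for $|d|\le\varepsilon$ and to respect the constraints for $|d|\le2\varepsilon$. After $d=\varepsilon$ it must spend at least $\varepsilon$ on the first actuator. Its protection can then never exceed $2-\varepsilon$, so $\varepsilon\le2/3$. The value $2/3$ is attained by using the first actuator up to level $2/3$ and the second for the excess. Thus no filter is best at both levels, and the loss is exactly $3/2$.

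\subsection{Contributions and organization}

Section \ref{sec-tol} defines the benchmark. Section \ref{sec-filter} turns any covering rule into a safety filter, and Section \ref{sec-converse} proves the converse. Sections \ref{sec-box} and \ref{sec-shape} treat unknown channel bounds and bounds of unknown shape. Section \ref{sec-list} gives the exact condition for merging a finite list of robust designs. Section \ref{sec-gain} gives the exact condition for graceful degradation.

\paragraph*{Notation.} The Euclidean norm is $|\cdot|$ and its closed unit ball is $\IB$. The coordinate vectors are $e_j$. Sums of sets are Minkowski sums, and $\cD$ is symmetric if $\cD=-\cD$. The segment joining $-p$ and $p$ is $[-p,p]$. For $b\in\IR^m_{\ge0}$, ${\rm Box}(b)=\{d:|d_j|\le b_j\ \forall j\}$. An ellipsoid is a set $L\IB$, with $L$ possibly singular.

\section{Tolerable Bounds and Their Certificates}\label{sec-tol}

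Consider the plant
\begin{equation}\label{plant}
x(t+1)=Ax(t)+Bu(t)+Ed(t),\qquad d(t)\in\IR^m ,
\end{equation}
with the constraint $z(t):=(x(t),u(t))\in\cZ$. We write $Fz=Ax+Bu$ and $\Pi z=x$.

\begin{assumption}\label{ass}
The set $\cZ$ is compact, convex, and contains the origin. The matrix $E$ has full column rank. The plant starts from rest, $z(0)=0$.
\end{assumption}

By the rank condition, $d(t-1)$ can be computed at time $t$ from measured states and inputs. A {\em controller} is any rule that determines $u(t)$, $t\ge1$, from $d(0),\dots,d(t-1)$. It may be nonlinear and have unlimited memory.

\begin{definition}
A {\em bound} is a compact convex set $\cD\subset\IR^m$ containing the origin. A controller is {\em safe against} $\cD$ if $z(t)\in\cZ$ for all $t$ and all disturbance sequences with values in $\cD$. The bound is {\em tolerable} if such a controller exists.
\end{definition}

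\begin{definition}
The {\em price} of a class of bounds in $\IR^m$ is the infimum of the numbers $c>0$ with the following property: every plant \eqref{plant} satisfying Assumption \ref{ass} has one controller that is safe against $\cD/c$ for every tolerable $\cD$ in the class.
\end{definition}

It is convenient to express robust invariance in the space of state-input pairs.

\begin{definition}
A {\em certificate} of a bound $\cD$ is a compact convex set $G$ such that
\begin{equation}\label{cert}
0\in G\subset\cZ,\qquad FG+E\cD\subset\Pi G .
\end{equation}
\end{definition}

The first part of the next lemma is a variant of the classical result in \cite{Bertsekas}.

\begin{lemma}\label{lem-cert}
Under Assumption \ref{ass}:
\begin{enumerate}
\item[(a)] A bound is tolerable if and only if it has a certificate. It then has a largest certificate.
\item[(b)] If $G_i$ certifies $\cD_i$, $\lambda_i\ge0$, and $\sum_i\lambda_i\le1$, then $\sum_i\lambda_iG_i$ certifies $\sum_i\lambda_i\cD_i$.
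\item[(c)] Tolerable bounds are uniformly bounded. A bound contained in a tolerable bound is tolerable, and so is a Hausdorff limit of tolerable bounds.
\end{enumerate}
\end{lemma}

\pf (a) Let $R$ be the set of all pairs $z(t)$ that a safe controller produces under disturbances in $\cD$, and let $G$ be its closed convex hull. Then $0\in G\subset\cZ$. Every history can be continued by any $d\in\cD$, so the closed convex set $\{z:Fz+Ed\in\Pi G\}$ contains $R$, and hence $G$. Conversely, \eqref{cert} allows $u(t)$ to be chosen with $z(t)\in G$ at every step. The hull argument, applied to the union of all certificates, gives the largest one.

(b) Linear maps commute with Minkowski combinations. Also $\sum_i\lambda_iG_i\subset\cZ$, because $\cZ$ is convex and contains $0$.

(c) From \eqref{cert}, $E\cD\subset\Pi\cZ$, which gives uniform boundedness. The claim on subsets is immediate. If $\cD_k\to\cD$, a subsequence of their certificates converges by Lemma \ref{lem-convex}(b), and \eqref{cert} passes to the limit.
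\eop

\begin{remark}
If $\cZ$ and $\cD$ are symmetric, starting from rest does not weaken the benchmark. Suppose that a controller is safe from {\em some} initial condition. The hull $G$ in the proof of (a) satisfies \eqref{cert}, except possibly for $0\in G$, and then $\frac12G+\frac12(-G)$ is a certificate.
\end{remark}

\section{Covering Safety Filters}\label{sec-filter}

\begin{definition}
A {\em covering rule} assigns, at each time $t\ge0$, weights $\lambda_i(t)\ge0$ to finitely many tolerable bounds $\cD_i$. The weights depend only on $d(0),\dots,d(t-1)$ and are nondecreasing in $t$. The rule {\em succeeds} on a disturbance sequence if, for all $t\ge1$,
\begin{equation}\label{cover}
d(t-1)\in\sum_i\lambda_i(t)\cD_i,\qquad\sum_i\lambda_i(t)\le1 .
\end{equation}
\end{definition}

Note that a disturbance needs to be covered only after it has acted. Let $G_i$ be a certificate of $\cD_i$, put $G(t)=\sum_i\lambda_i(t)G_i$, and define for $t\ge1$ the {\em covering filter}
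\begin{equation}\label{filter}
u(t)=\arg\min_u\left\{|u-u_0(t)|^2:\ (x(t),u)\in G(t)\right\}.
\end{equation}

\begin{theorem}\label{thm-filter}
Let Assumption \ref{ass} hold. For every nominal input $u_0$ and every disturbance sequence on which the covering rule succeeds, the program \eqref{filter} is feasible and $z(t)\in\cZ$ at all times.
\end{theorem}

\pf Each $G_i$ is convex and contains $0$, so $G(t)\subset G(t+1)$ and $z(0)=0\in G(0)$. Suppose that $z(t)\in G(t)$. By \eqref{cover} and Lemma \ref{lem-cert}(b),
\begin{align}
x(t+1)&\in FG(t+1)+E\sum_i\lambda_i(t+1)\cD_i\nonumber\\
&\subset\Pi G(t+1).
\end{align}
Hence \eqref{filter} is feasible at time $t+1$, and $z(t+1)\in G(t+1)\subset\cZ$.
\eop

If the certificates are polytopes, \eqref{filter} is a QP in the variables $z_i\in\lambda_i(t)G_i$. We do not address the cost of computing certificates.

\begin{remark}
Room can be reserved for the operator. Let $G_0$ be the largest certificate of $\{0\}$ and let $0<a<1$. Feed $d/(1-a)$ to the rule and use $aG_0+(1-a)G(t)$ in \eqref{filter}. The proof is unchanged, and the tolerated disturbances shrink by the factor $1-a$. Suppose that $d\equiv0$ and the nominal input keeps $z(t)$ in $a\cZ$ forever. The closed convex hull of the points $z(t)/a$ then certifies $\{0\}$, so $z(t)\in aG_0$, and the filter never intervenes.
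\end{remark}

\section{Can a Controller Do Better Than Covering?}\label{sec-converse}

On a particular plant it may. Over all plants it cannot.

\begin{theorem}\label{thm-converse}
Let $\cD_1,\dots,\cD_N\subset\IR^m$ be symmetric polytopes and let $T\ge1$. There is a plant satisfying Assumption \ref{ass}, with $A$ nilpotent and $\cZ$ a symmetric polytope, for which every $\cD_i$ is tolerable and the following holds. Each controller determines causal, nondecreasing weights $\lambda_i(t)$, with $\lambda_i(0)=0$, which satisfy \eqref{cover} at every time $1\le t\le T$ up to which the controller has kept $z$ in $\cZ$.
\end{theorem}

\pf The input is $u=(u_1,\dots,u_N)$, with $u_i\in\IR^m$. The state consists of the last disturbance and the last $T$ inputs:
\begin{equation}
\delta^+=d,\quad v_{i,1}^+=u_i,\quad v_{i,s+1}^+=v_{i,s}\quad(1\le s<T).
\end{equation}
Let $\cZ$ consist of the pairs for which $\sum_iu_i=\delta$ and there exist $\mu_i\ge0$ with
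\begin{equation}\label{register}
\sum_i\mu_i\le1,\qquad u_i,v_{i,1},\dots,v_{i,T}\in\mu_i\cD_i\quad\forall i .
\end{equation}
This set is symmetric and is the projection of a polytope. In words, $N$ actuators must jointly absorb the disturbance, and their recent peak loads share one budget. The controller with $u_i=\delta$ and all other inputs zero is safe against $\cD_i$.

Given any controller, put
\begin{equation}
\lambda_i(t)=\min\{\mu\ge0:\ u_i(0),\dots,u_i(t)\in\mu\cD_i\}.
\end{equation}
These weights are causal and nondecreasing. If $t\le T$ and $z(t)\in\cZ$, then all of $u(0),\dots,u(t)$ appear in \eqref{register}. The weights are therefore finite, with sum at most one. Finally, $d(t-1)=\delta(t)=\sum_iu_i(t)\in\sum_i\lambda_i(t)\cD_i$.
\eop

\begin{example}
Take $\cD_j=[-e_j,e_j]$ for $j=1,\dots,m$, and $T=m$. The sequence $\varepsilon e_1,\dots,\varepsilon e_m$ forces every weight up to $\varepsilon$. Hence one robust design whose bound contains all the sets $\varepsilon\cD_j$ exists only if $\varepsilon\le1/m$. The conventional remedy for an unknown bound, which is to design for a set containing all the candidates, can thus lose a factor of $m$.
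\end{example}

\section{An Unknown Bound on Each Channel}\label{sec-box}

\begin{theorem}\label{thm-box}
Every plant satisfying Assumption \ref{ass} has a covering filter, built from at most $m+1$ certificates, which is safe against ${\rm Box}(b)/\sqrt m$ for every $b$ such that ${\rm Box}(b)$ is tolerable.
\end{theorem}

\pf Let $\cB$ be the set of $b\in\IR^m_{\ge0}$ for which ${\rm Box}(b)$ is tolerable. By Lemma \ref{lem-cert}, $\cB$ is compact, convex, and closed under decreasing coordinates. Discard the channels on which all $b\in\cB$ vanish, and rescale the others so that $\max_{b\in\cB}b_j=1$. Each segment $[-e_j,e_j]$ is then tolerable.

Let $s=\sqrt m/2$, let $sb^\circ$ be the Euclidean projection of $(1,\dots,1)$ onto $s\cB$, and put $y_j=1-sb_j^\circ$. We have $y_j\ge0$, since otherwise decreasing $b_j^\circ$ would give a closer point. The optimality condition for the projection gives, for all $b\in\cB$,
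\begin{equation}\label{proj}
y^\T b\le y^\T b^\circ=\frac1s\sum_jy_j(1-y_j)\le\frac m{4s}=\frac{\sqrt m}2 .
\end{equation}
Give ${\rm Box}(b^\circ)$ the constant weight $1/2$, and give $[-e_j,e_j]$ the weight
\begin{equation}
\lambda_j(t)=y_j\max_{\tau<t}|d_j(\tau)|,\qquad\lambda_j(0)=0 .
\end{equation}
Suppose that $|d_j(\tau)|\le b_j/\sqrt m$ for all $j$ and $\tau$, with $b\in\cB$. Since $b_j\le1$,
\begin{equation}
(1-y_j)|d_j(t-1)|\le\frac{sb_j^\circ}{\sqrt m}=\frac{b_j^\circ}2 .
\end{equation}
Thus $|d_j(t-1)|\le b_j^\circ/2+\lambda_j(t)$, which is the first condition in \eqref{cover}. By \eqref{proj}, the total weight is at most $1/2+y^\T b/\sqrt m\le1$. Theorem \ref{thm-filter} completes the proof.
\eop

Half of the budget goes to one compromise design, and the rest is spent channel by channel as the need arises. The next result shows that this is asymptotically optimal within a factor of $\sqrt2$.

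\begin{theorem}\label{thm-lower}
The price of the class of boxes ${\rm Box}(b)$ in $\IR^m$ is at least $\sqrt{m/2}-1/4$. The same holds for the class of ellipsoids and for the class of symmetric bounds.
\end{theorem}

\pf Let $k$ be the largest integer with $k(k+1)/2\le m$. Choose disjoint sets of channels $I_1,\dots,I_k$, where $I_t$ has $t$ elements. For every selection $S$ of one channel from each $I_t$, let $\cD_S$ be the box with $b_j=1$ on $S$ and $b_j=0$ elsewhere. Take the plant of Theorem \ref{thm-converse} for these boxes, with $T=k$.

Suppose that a controller is safe on all sequences of the form
\begin{equation}\label{attack}
\varepsilon e_{j_1},\dots,\varepsilon e_{j_k},0,0,\dots,\qquad j_t\in I_t .
\end{equation}
Write $M_t=\sum_S\lambda_S(t)$ and $c_j(t)=\sum_{S\ni j}\lambda_S(t)$. Every $S$ meets $I_t$ exactly once, so $\sum_{j\in I_t}c_j(t-1)=M_{t-1}$. Choose $j_t\in I_t$ with $c_{j_t}(t-1)\le M_{t-1}/t$ and apply $d(t-1)=\varepsilon e_{j_t}$. Condition \eqref{cover} requires $c_{j_t}(t)\ge\varepsilon$. Since no weight decreases,
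\begin{equation}
M_t\ge M_{t-1}+\varepsilon-M_{t-1}/t ,
\end{equation}
that is, $tM_t\ge(t-1)M_{t-1}+t\varepsilon$. Summation gives $1\ge M_k\ge\varepsilon(k+1)/2$.

Each sequence \eqref{attack} lies in $\varepsilon\cD_S$ for some $S$. It also lies in $\varepsilon(\cD_S\cap\IB)$, and $\cD_S\cap\IB$ is a tolerable ellipsoid. All three prices are therefore at least $(k+1)/2$. Finally, $(k+\frac32)^2>(k+1)(k+2)>2m$.
\eop

\section{Bounds of Unknown Shape}\label{sec-shape}

We now drop the assumption that the axes of the bound are known.

\begin{theorem}\label{thm-shape}
Every plant satisfying Assumption \ref{ass} has
\begin{enumerate}
\item[(a)] a covering filter that is safe against $\cD/(6\sqrt m)$ for every tolerable ellipsoid $\cD$;
\item[(b)] a covering filter that is safe against $\cD/(3m^{2/3})$ for every tolerable symmetric bound $\cD$.
\end{enumerate}
\end{theorem}

\pf We first choose coordinates. We may assume that the tolerable symmetric bounds span $\IR^m$, since otherwise we restrict $d$ to their span and decrease $m$. Let
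\begin{equation}
\cL=\{L\in\IR^{m\times m}:\ L\IB\mbox{ is tolerable}\}.
\end{equation}
By Lemma \ref{lem-cert}, $\cL$ is compact and convex. It contains a nonsingular matrix, namely $\frac1m\sum_jp_je_j^\T$ for any basis $p_j$ whose segments $[-p_j,p_j]$ are tolerable. Change the coordinates of $d$ so that $I$ maximizes $|\det L|$ over $\cL$. Then $\IB$ is tolerable. Differentiating $\det(I+\tau(L-I))\le1$ at $\tau=0^+$ gives
\begin{equation}\label{trace}
{\rm Tr}\,L\le m,\qquad\forall L\in\cL .
\end{equation}

Next we define the rule. It has parameters $c,M>0$ and maintains a matrix $P=[p_1,\dots,p_k]$, initially empty, along with $\Sigma=M^2I+PP^\T$. It gives $\IB$ the weight $2M/c$ and each $[-p_i,p_i]$ the weight $2/c$. On observing $d$, it sets $p=cd$ and appends $p$ to $P$ if
\begin{equation}\label{miss}
p^\T\Sigma^{-1}p>4
\end{equation}
and $[-p,p]$ is tolerable.

Let the disturbance take values in $\cD/c$, with $\cD$ symmetric and tolerable. Every such segment lies in $\cD$, so it is tolerable. If $p$ is appended, then $d$ is covered by the new segment. If not, put $w_0=M\Sigma^{-1}p$ and $w=P^\T\Sigma^{-1}p$. Then $p=Mw_0+Pw$ and $|w_0|^2+|w|^2=p^\T\Sigma^{-1}p\le4$, so $d$ is covered again. It remains to show that $2M+2k\le c$ at all times.

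By \eqref{miss} and Lemma \ref{lem-det}(a), each new column multiplies $\det\Sigma$ by at least five. Hence
\begin{equation}\label{count}
k\ln5\le\ln\det\left(I+PP^\T/M^2\right).
\end{equation}

(a) Let $\cD=R\IB$, with $R$ symmetric and positive semidefinite. In an orthonormal eigenbasis, $R={\rm diag}(r_j)$, and $\sum_jr_j\le m$ by \eqref{trace}. Write $p_i=Rq_i$ with $|q_i|\le1$, and put $g_j=\sum_iq_{ij}^2$, so that $\sum_jg_j\le k$. By \eqref{count} and Lemma \ref{lem-det}(b),(c),
\begin{align}
k\ln5&\le\sum_j\ln\left(1+g_jr_j^2/M^2\right)\nonumber\\
&\le\sum_j\left[\ln(1+g_j)+\ln\left(1+r_j^2/M^2\right)\right]\nonumber\\
&\le k+m/M .
\end{align}
With $M=\sqrt m$ we get $k\le\sqrt m/(\ln5-1)\le2\sqrt m$, and so $2M+2k\le6\sqrt m$.

(b) Let $k\ge1$. A unit vector in $\IR^k$ has $\ell_1$ norm at most $\sqrt k$, so
\begin{equation}
(PP^\T)^{1/2}\IB=P\IB\subset\sqrt k\,\cD .
\end{equation}
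By \eqref{trace}, the singular values of $P$ sum to at most $m\sqrt k$. From \eqref{count} and Lemma \ref{lem-det}(c), $k\ln5\le m\sqrt k/M$. With $M=m^{2/3}$ we get $k\le m^{2/3}/(\ln5)^2\le m^{2/3}/2$, and so $2M+2k\le3m^{2/3}$.

In both cases Theorem \ref{thm-filter} applies.
\eop

Theorems \ref{thm-lower} and \ref{thm-shape} settle the order of the price for ellipsoids. For general symmetric bounds they place it between the orders $m^{1/2}$ and $m^{2/3}$, and we have not closed this gap.

\section{Merging a List of Robust Designs}\label{sec-list}

Suppose that robust designs are available for $N$ bounds, such as $N$ fault modes. Dividing the budget among them once and for all yields fractions with $\sum_i\varepsilon_i\le1$. The exact condition is much weaker, and it does not involve $m$.

\begin{theorem}\label{thm-list}
Let $\varepsilon_1,\dots,\varepsilon_N>0$, and let $\xi_1,\dots,\xi_N$ be independent exponential random variables with mean one. The following are equivalent:
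\begin{enumerate}
\item[(i)] For every $m$, every plant satisfying Assumption \ref{ass}, and all tolerable bounds $\cD_1,\dots,\cD_N$, one controller is safe against each $\varepsilon_i\cD_i$.
\item[(ii)] $\IE\max_i\varepsilon_i\xi_i\le1$.
\end{enumerate}
Under (ii), the controller can be taken to be a deterministic covering filter.
\end{theorem}

\pf For $J\subset\{1,\dots,N\}$, let $\Phi(J)=\IE\max_{i\in J}\varepsilon_i\xi_i$, with an empty maximum equal to zero. For $i\in J$, let $w_i(J)$ be the probability that $i$ attains this maximum. The numbers $w_i(J)$ sum to one, and $w_i(J)$ does not decrease when other indices are removed from $J$.

Let $Y=\max_{j\in J\setminus\{i\}}\varepsilon_j\xi_j$. Conditioning on $Y$ gives
\begin{align}\label{clock}
\Phi(J)-\Phi(J\setminus\{i\})&=\IE\max\{0,\varepsilon_i\xi_i-Y\}\nonumber\\
&=\varepsilon_i\,\IE\,{\rm e}^{-Y/\varepsilon_i}=\varepsilon_iw_i(J).
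\end{align}

Assume (ii). Let $J_t$ be the set of $i$ such that $d(\tau)\in\varepsilon_i\cD_i$ for all $\tau<t$. On the sequences of interest it is never empty. Put
\begin{equation}
\lambda_i(t)=\varepsilon_iw_i(J_t),\qquad i\in J_t ,
\end{equation}
and hold $\lambda_i$ at its last value once $i$ has left $J_t$. The weights are nondecreasing, and
\begin{equation}
d(t-1)=\sum_{i\in J_t}w_i(J_t)\,d(t-1)\in\sum_i\lambda_i(t)\cD_i .
\end{equation}
To bound the total weight at time $t$, list the indices in the order in which they left, with those in $J_t$ last and ties broken arbitrarily. Let $K_i$ consist of $i$ and all indices listed after it. Then $K_i$ is contained in the last of $J_0,\dots,J_t$ that contains $i$, so $\lambda_i(t)\le\varepsilon_iw_i(K_i)$. By \eqref{clock}, these upper bounds telescope to $\Phi(\{1,\dots,N\})\le1$. Theorem \ref{thm-filter} gives (i).

Assume (i). Take one channel for each nonempty $J\subset\{1,\dots,N\}$. Let $\cD_i$ be the box with $b_J=1/\varepsilon_i$ if $i\in J$ and $b_J=0$ otherwise. Apply (i) to the plant of Theorem \ref{thm-converse} for these boxes, with $T=N$.

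Starting from $J_1=\{1,\dots,N\}$, apply $d(t-1)=e_{J_t}$, where the sets $J_t$ decrease as specified below. The first $t$ disturbances lie in $\varepsilon_i\cD_i$ for every $i\in J_t$, so the controller is safe up to time $t$. The coordinate $J_t$ of \eqref{cover} gives
\begin{equation}
\sum_{i\in J_t}\lambda_i(t)/\varepsilon_i\ge1=\sum_{i\in J_t}w_i(J_t).
\end{equation}
Hence some $i_t\in J_t$ has $\lambda_{i_t}(t)\ge\varepsilon_{i_t}w_{i_t}(J_t)$. Put $J_{t+1}=J_t\setminus\{i_t\}$. By monotonicity of the weights and \eqref{clock},
\begin{equation}
1\ge\sum_{t=1}^N\lambda_{i_t}(N)\ge\sum_{t=1}^N\left[\Phi(J_t)-\Phi(J_{t+1})\right]=\Phi(J_1),
\end{equation}
which is (ii).
\eop

\begin{corollary}\label{cor-list}
The largest common fraction that can always be guaranteed for $N$ tolerable bounds is $(1+\frac12+\dots+\frac1N)^{-1}$. The fractions $\varepsilon_i=1/(2+4\ln i)$ can be guaranteed for every $N$.
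\end{corollary}

\pf For equal fractions, $w_i(J)$ is the reciprocal of the size of $J$, and \eqref{clock} gives the first claim. For the second, let $a_i=1+2\ln i$. The union bound gives
\begin{equation}
\IE\max_i\frac{\xi_i}{a_i}\le1+\sum_i\int_1^\infty{\rm e}^{-a_is}\,{\rm d}s\le1+\frac{\pi^2}{6{\rm e}}<2 .
\end{equation}
\eop

\begin{remark}\label{rem-nonconvex}
Convexity cannot be dropped. In the plant used for the necessity part of Theorem \ref{thm-list}, take $N=2$ and $\varepsilon_1=\varepsilon_2=1$, and add the nonconvex requirement $\mu_1\mu_2=0$ to \eqref{register}. Each $\cD_i$ still has a safe controller. For any $\varepsilon>0$, the disturbance $\varepsilon e_{\{1,2\}}$ forces the use of one actuator, say the first. The next disturbance $\varepsilon e_{\{2\}}$ forces the use of the second, which violates the constraint. Both disturbances lie in $\varepsilon\cD_2$, so no positive fraction can be guaranteed for both bounds.
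\end{remark}

\section{Which DSSf Gains Can Be Assigned?}\label{sec-gain}

We return to graceful degradation. The set $\cZ$ now represents hard limits, such as actuator saturation. Safety is described by a concave function $h$ on the state space, with $h(0)\ge0$. For $\rho\ge0$, let
\begin{equation}
\cZ_\rho=\{(x,u)\in\cZ:\ h(x)\ge-\rho\}.
\end{equation}
The least violation under a known bound $r$ is
\begin{equation}
\rho^*(r)=\inf\{\rho\ge0:\ r\IB\mbox{ is tolerable for }\cZ_\rho\},
\end{equation}
with $\inf\emptyset=\infty$ and $\rho^*(\infty)=\infty$. This function is nondecreasing. A finite infimum is attained, by the limit argument of Lemma \ref{lem-cert}(c).

\begin{definition}
A controller {\em assigns the gain} $\rho:\IR_{\ge0}\to[0,\infty]$ if, whenever $\rho(r)<\infty$ and $\sup_t|d(t)|\le r$,
\begin{equation}
z(t)\in\cZ,\qquad h(x(t))\ge-\rho(r),\qquad\forall t\ge0 .
\end{equation}
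\end{definition}

This is the gain part of the DSSf estimate in \cite{Krstic}, for a plant that starts from rest. No gain lies below $\rho^*$ at any point. We measure the loss by a function $\varphi$: at level $r$, the filter should do as well as the informed design for level $\varphi(r)$.

\begin{theorem}\label{thm-gain}
Let $\varphi:\IR_{\ge0}\to(0,\infty]$ be nondecreasing. The gain $\rho^*\circ\varphi$ can be assigned for every plant satisfying Assumption \ref{ass} and every concave $h$ with $h(0)\ge0$ if and only if
\begin{equation}\label{kraft}
\int_0^\infty\frac{{\rm d}r}{\varphi(r)}\le1 .
\end{equation}
If \eqref{kraft} holds, a memoryless filter assigns the gain for every nominal input. If it fails, there is a counterexample with five states, two inputs, and a scalar disturbance.
\end{theorem}

\pf Assume \eqref{kraft}. The set $\mathcal I=\{r\ge0:\rho^*(\varphi(r))<\infty\}$ is either empty, in which case there is nothing to prove, or an interval containing $0$. For $s\in\mathcal I$, let $G_s$ be the largest certificate of $\varphi(s)\IB$ for the constraint set $\cZ_{\rho^*(\varphi(s))}$. Let $\sigma_s\ge0$ be its support function.

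For fixed $p$, the function $s\mapsto\sigma_s(p)$ is bounded and Borel. Indeed, limits of certificates are certificates. By Lemma \ref{lem-convex}(b), the support function of the largest certificate of $a\IB$ for $\cZ_\rho$ is therefore upper semicontinuous in $(a,\rho)$, on the closed set where it is defined. We compose it with monotone functions of $s$.

For $r\in\mathcal I$, let $H_r$ be the compact convex set with support function
\begin{equation}
\sigma_{H_r}(p)=\int_0^r\frac{\sigma_s(p)}{\varphi(s)}\,{\rm d}s .
\end{equation}
These sets increase continuously from $H_0=\{0\}$. For $s\le r$ we have $0\in G_s\subset\cZ_{\rho^*(\varphi(r))}$, so \eqref{kraft} gives
\begin{equation}\label{Hin}
H_r\subset\cZ_{\rho^*(\varphi(r))}.
\end{equation}
In terms of support functions, the invariance in \eqref{cert} reads
\begin{equation}
\sigma_s(F^\T p)+\varphi(s)|E^\T p|\le\sigma_s(\Pi^\T p).
\end{equation}
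Dividing by $\varphi(s)$ and integrating over $[0,r]$, we obtain
\begin{equation}\label{Hinv}
FH_r+E(r\IB)\subset\Pi H_r .
\end{equation}
Define $V(x)=\min\{r\in\mathcal I:x\in\Pi H_r\}$ and the filter
\begin{equation}
u=\arg\min_v\left\{|v-u_0|^2:\ (x,v)\in H_{V(x)}\right\}.
\end{equation}
If $r\in\mathcal I$, $V(x)\le r$, and $|d|\le r$, then $(x,u)\in H_r$, and \eqref{Hinv} gives $V(x^+)\le r$. By induction $z(t)\in H_r$ for all $t$, and \eqref{Hin} shows that the gain is assigned.

Now suppose that \eqref{kraft} fails. Since $1/\varphi$ is nonincreasing, there are levels $0=r_0<r_1<\dots<r_N$ such that $\varphi_k:=\varphi(r_k)<\infty$ and
\begin{equation}\label{riemann}
\sum_{k=1}^N\frac{r_k-r_{k-1}}{\varphi_k}>1 .
\end{equation}
Consider the plant
\begin{equation}
\delta^+=d,\quad q^+=q+u_1,\quad p^+=p+u_2,\quad v^+=u ,
\end{equation}
where $u,v\in\IR^2$. Let $\cZ$ be the polytope on which $q,p,u_1,u_2,v_1,v_2\ge0$, $v_1\le1$, $v_2\le\varphi_N$, and
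\begin{equation}
q+u_1\le1,\qquad|\delta|\le p+u_2\le\varphi_N .
\end{equation}
For $L\ge1$, define the concave barrier
\begin{equation}
h(x)=1-\max_{1\le j\le N}L^j\max\{0,v_2-\varphi_jv_1\}.
\end{equation}
Thus fuel $u_1$ buys protection $u_2$, and a higher rate of exchange causes a larger violation.

The controller that applies $u(1)=(1,\varphi_k)$ and zero afterwards is safe against $|d|\le\varphi_k$. Under it, only the terms $j<k$ contribute to $h$. Hence $\rho^*(\varphi_k)\le L^{k-1}\varphi_N$.

Suppose that some controller assigns $\rho^*\circ\varphi$, and apply $d(k-1)=r_k$ for $k=1,\dots,N$. By causality, $u(k)$ is the same as under the sequence $r_1,\dots,r_k,0,0,\dots$, along which $h\ge-L^{k-1}\varphi_N$. Since $v(k+1)=u(k)$, the term $j=k$ in $h$ gives
\begin{equation}
u_2(k)\le\varphi_ku_1(k)+\eta,\qquad\eta=(1+\varphi_N)/L .
\end{equation}
The hard constraints give $\sum_{k\le N}u_1(k)\le1$ and $P_k:=\sum_{j\le k}u_2(j)\ge r_k$. With $P_0=0$ and $1/\varphi_{N+1}:=0$, summation by parts yields
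\begin{align}
1+\frac{N\eta}{\varphi_1}&\ge\sum_{k=1}^N\frac{P_k-P_{k-1}}{\varphi_k}
=\sum_{k=1}^NP_k\left(\frac1{\varphi_k}-\frac1{\varphi_{k+1}}\right)\nonumber\\
&\ge\sum_{k=1}^N\frac{r_k-r_{k-1}}{\varphi_k}.
\end{align}
For large $L$ this contradicts \eqref{riemann}.
\eop

The function $-V$ plays the role of a DSSf-CBF, since $V(x^+)\le\max\{V(x),|d|\}$ whenever $|d|\in\mathcal I$. Here it is constructed from the robust designs, whereas in \cite{Krstic} a DSSf-CBF is a hypothesis.

\begin{corollary}\label{cor-gain}
Let $r_0>0$ and $\theta\ge1$. The least $c$ such that, for all plants and barriers in Theorem \ref{thm-gain}, one controller assigns a gain equal to $\rho^*(cr)$ for all $r\in[r_0,\theta r_0]$ is
\begin{equation}
c=1+\ln\theta .
\end{equation}
On the range $[r_0,\infty)$, no constant $c$ serves all plants. One can, however, always assign $\rho^*\circ\varphi$ with
\begin{equation}\label{logsq}
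\varphi(r)=(r+r_0)\left[1+\ln(1+r/r_0)\right]^2 .
\end{equation}
\end{corollary}

\pf The first requirement is equivalent to assigning $\rho^*\circ\varphi$, where $\varphi(r)=c\max\{r,r_0\}$ for $r\le\theta r_0$ and $\varphi(r)=\infty$ beyond. The integral in \eqref{kraft} is then $(1+\ln\theta)/c$. Letting $\theta\to\infty$ gives the second claim. For \eqref{logsq} the integral equals one.
\eop

\section{Conclusions}

For linear plants with compact convex constraints that start from rest, safety under an unknown disturbance bound is, in the worst case, an online covering problem. The loss is of order $\sqrt m$ for $m$ unknown channel bounds or an unknown ellipsoid. It is exactly the harmonic number for $N$ candidate bounds, and exactly $1+\ln\theta$ for graceful degradation over a range of levels with ratio $\theta$. In particular, the gain $\rho^*$ itself cannot be assigned in general, and Theorem \ref{thm-gain} identifies the relaxations $\rho^*\circ\varphi$ that always can.

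The lower bounds are attained on specially constructed plants, and a given plant may lose less. The exponent for general symmetric bounds remains between $1/2$ and $2/3$. We have not treated output feedback, recovery from arbitrary initial states, or noise of unknown covariance.

\appendix[Convex Sets and Determinants]

The support function of a nonempty compact convex set $K$ is $\sigma_K(p)=\max_{z\in K}p^\T z$. The following facts are in \cite[Ch.~1]{Schneider}.

\begin{lemma}\label{lem-convex}
(a) Support functions are exactly the finite sublinear functions. They satisfy $\sigma_{K+K'}=\sigma_K+\sigma_{K'}$ and $\sigma_{MK}(p)=\sigma_K(M^\T p)$. Moreover, $K\subset K'$ if and only if $\sigma_K\le\sigma_{K'}$, and Hausdorff convergence is uniform convergence of support functions on the unit sphere.

(b) (Blaschke) Every uniformly bounded sequence of nonempty compact convex sets has a subsequence that converges in the Hausdorff metric to a compact convex set.
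\end{lemma}

The following facts are elementary.

\begin{lemma}\label{lem-det}
Let $\Sigma$ be positive definite and let $s\ge0$. Then
\begin{enumerate}
\item[(a)] $\det(\Sigma+pp^\T)=(1+p^\T\Sigma^{-1}p)\det\Sigma$;
\item[(b)] $\det\Sigma\le\prod_j\Sigma_{jj}$ (Hadamard);
\item[(c)] $\ln(1+s)\le s$ and $\ln(1+s^2)\le s$.
\end{enumerate}
\end{lemma}

\begin{thebibliography}{99}

\bibitem{APS}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem{Alan}
A.~Alan, A.~J. Taylor, C.~R. He, G.~Orosz, and A.~D. Ames, ``Safe controller synthesis with tunable input-to-state safe control barrier functions,'' \emph{IEEE Control Systems Letters}, vol.~6, 2022.

\bibitem{Alon}
N.~Alon, B.~Awerbuch, Y.~Azar, N.~Buchbinder, and J.~Naor, ``The online set cover problem,'' \emph{SIAM Journal on Computing}, vol.~39, 2009.

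\bibitem{Ames}
A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~62, pp. 3861--3876, 2017.

\bibitem{Bacic}
M.~Bacic, M.~Cannon, Y.~I. Lee, and B.~Kouvaritakis, ``General interpolation in MPC and its advantages,'' \emph{IEEE Transactions on Automatic Control}, vol.~48, 2003.

\bibitem{Bertsekas}
D.~P. Bertsekas, ``Infinite time reachability of state-space regions by using feedback control,'' \emph{IEEE Transactions on Automatic Control}, vol.~17, 1972.

\bibitem{BG}
D.~Bertsimas and V.~Goyal, ``On the power and limitations of affine policies in two-stage adaptive optimization,'' \emph{Mathematical Programming}, vol.~134, 2012.

\bibitem{Blanchini}
F.~Blanchini, ``Set invariance in control,'' \emph{Automatica}, vol.~35, pp. 1747--1767, 1999.

\bibitem{BLS}
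A.~Borodin, N.~Linial, and M.~E. Saks, ``An optimal on-line algorithm for metrical task system,'' \emph{Journal of the ACM}, vol.~39, 1992.

\bibitem{Bujarbaruah}
M.~Bujarbaruah, A.~Shetty, K.~Poolla, and F.~Borrelli, ``Learning robustness with bounded failure: An iterative MPC approach,'' in \emph{IFAC World Congress}, 2020.

\bibitem{Jankovic}
M.~Jankovic, ``Robust control barrier functions for constrained stabilization of nonlinear systems,'' \emph{Automatica}, vol.~96, pp. 359--367, 2018.

\bibitem{Jia}
L.~Jia, G.~Lin, G.~Noubir, R.~Rajaraman, and R.~Sundaram, ``Universal approximations for TSP, Steiner tree, and set cover,'' in \emph{ACM Symposium on Theory of Computing}, 2005.

\bibitem{KV}
A.~Kalai and S.~Vempala, ``Efficient algorithms for online decision problems,'' \emph{Journal of Computer and System Sciences}, vol.~71, 2005.

\bibitem{Kolathaya}
S.~Kolathaya and A.~D. Ames, ``Input-to-state safety with control barrier functions,'' \emph{IEEE Control Systems Letters}, vol.~3, pp. 108--113, 2019.

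\bibitem{Krstic}
M.~Krstic, ``Inverse optimal safety filters,'' arXiv:2112.08225, 2021.

\bibitem{Lewis}
D.~R. Lewis, ``Ellipsoids defined by Banach ideal norms,'' \emph{Mathematika}, vol.~26, 1979.

\bibitem{Li}
M.~Li, J.~Chen, and D.~V. Dimarogonas, ``Tunable input-to-state safety with input constraints,'' arXiv:2603.07736, 2026.

\bibitem{Sabag}
O.~Sabag, S.~Lale, and B.~Hassibi, ``Optimal competitive-ratio control,'' arXiv:2206.01782, 2022.

\bibitem{Schneider}
R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge University Press, 2014.

\bibitem{So}
O.~So, E.~Yu, and C.~Fan, ``LEAP-CBF: A safety filter for uncertain systems with least-effort adversarial potentials,'' arXiv:2609.28364, 2026.

\bibitem{YuHo}
J.~Yu and D.~Ho, ``Achieving performance and safety in large scale systems with saturation using a nonlinear system level synthesis approach,'' in \emph{American Control Conference}, 2020.

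\bibitem{Zhang}
X.~Zhang, M.~Kamgarpour, A.~Georghiou, P.~Goulart, and J.~Lygeros, ``Robust optimal control with adjustable uncertainty sets,'' \emph{Automatica}, vol.~75, 2017.

\bibitem{Zhou}
Y.~Zhou, D.~Chakrabarty, and R.~Lukose, ``Budget constrained bidding in keyword auctions and online knapsack problems,'' in \emph{Workshop on Internet and Network Economics}, 2008.

\end{thebibliography}

\end{document}
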